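# Do noise variables raise the false selection rate of the Lasso?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variable addition methods calibrate a selection procedure by appending columns that are unrelated to the response. Hu, Laber and Stefanski (2018) append a permuted copy of the screened variables to make their pseudo-variable estimator conservative, assuming that extra noise can only raise the false selection rate. We ask when this is true. On the part of the Lasso path that retains the signs of the important variables, we show that randomly rotated noise variables stochastically increase the number of false selections whenever the irrepresentable constant is at most one. Gaussian noise variables also stochastically decrease the number of false selections among the original variables. Both comparisons hold in finite samples, for any number of variables and any correlation among the unimportant ones. The constant one is sharp: at any slightly larger value, the permuted copy can make the estimated rate nearly zero when the true rate is nearly one, even with perfect screening.

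## 1 Introduction

Artificial predictors are a common device for deciding how far to follow a solution path. Examples include phony variables (Wu et al., 2007), knockoffs (Barber and Candès, 2015), and Gaussian dummies (Weinstein et al., 2017; Koka et al., 2026). Hu et al. (2018), hereafter HLS, estimate the false selection rate (FSR) of the Lasso by replacing the variables that fail a screening step with randomly generated pseudo-variables. Their recommended procedure also appends a row permutation of the variables that pass. To justify this step they assume that appending the permuted columns does not lower the FSR. They note that the assumption holds when those columns are orthogonal to the design.

Without orthogonality, a noise variable has two effects. It counts as a false selection when it enters the model, but it also changes the residual and may push other unimportant variables out. We determine which effect prevails.

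Let $U$ be the number of false selections in the original fit. In the augmented fit, let $U_Z$ and $U_W$ count the false selections among the original and the added variables. For Gaussian noise variables we prove the stochastic inequalities
$$U_Z\ \le_{\rm st}\ U\ \le_{\rm st}\ U_Z+U_W. \tag{1}$$
Thus noise variables displace false selections, but on average by no more than one for one. The second inequality needs only rotational symmetry, which the pseudo-variables of HLS have by construction.

Under the global null, (1) holds exactly for every design. With signals, it holds under the weak irrepresentable condition (Zhao and Yu, 2006), up to the probability that an important variable is missed or given the wrong sign. Selection consistency is not required, and the FSR may be large. If either the irrepresentable condition or the random rotation is dropped, adding noise can move the FSR from nearly one to nearly zero.

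The closest earlier results fall into three groups. Weinstein et al. (2017) compute the limiting selection counts of an augmented Lasso when all design entries are independent Gaussians. Kaufman and Rosset (2014) show that degrees of freedom need not be monotone across nested fits, and they prove monotonicity for symmetric linear smoothers and for convex constraints within a linear model. In integral geometry, the kinematic formula describes the intersection of two randomly rotated cones (see Amelunxen and Lotz, 2017). The polyhedra that govern the Lasso are not cones, and our main technical result supplies inequalities for them. We know of no earlier finite-sample comparison of the form (1) for correlated designs.

Section 2 sets out the notation, states the comparisons, and applies them to the HLS estimator. Section 3 gives two examples showing that the hypotheses are needed. Section 4 discusses limitations, and Section 5 contains the proofs.

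## 2 Methods

### 2.1 Setup and notation

Let $\mathbb Y=\mathbb X\beta_0+\epsilon$ with $\epsilon\sim\mathrm{Normal}(0,\sigma^2I_n)$. Write $A_0$ for the support of $\beta_0$ and put $s=|A_0|<n$. We assume that $\mathbb X_0=\mathbb X_{A_0}$ is fixed and has full column rank.

For a matrix $Z$ of unimportant columns, possibly random but independent of $\epsilon$, the *fit with $Z$* minimizes
$$(2n)^{-1}\|\mathbb Y-(\mathbb X_0,Z)\beta\|^2+\lambda\|\beta\|_1 .$$
A minimizer with linearly independent active columns always exists (Tibshirani, 2013). We use one, chosen by a measurable rule that depends only on the Gram matrix and the inner products with $\mathbb Y$.

The value $\lambda>0$ is fixed and is suppressed in the notation. Let $U(Z)$ be the number of selected columns of $Z$. Let $\mathrm{FSR}(Z)$ be their expected proportion among all selected columns, with $0/0=0$. The target of HLS is $p_n(\lambda)=\mathrm{FSR}(\mathbb X_{A_0^c})$.

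The fit *retains the signs* if its coefficients on $\mathbb X_0$ have sign vector $\operatorname{sgn}(\beta_{0,A_0})$. Let $\delta(Z)$ be the probability that it does not. Define
$$v=\mathbb X_0(\mathbb X_0^\top\mathbb X_0)^{-1}\operatorname{sgn}(\beta_{0,A_0}),\qquad \iota(Z)=\|Z^\top v\|_\infty .$$
The weak irrepresentable condition is $\iota(Z)\le1$. When $s=0$, we have $v=0$ and $\delta(Z)=\iota(Z)=0$.

Let $\mathcal V$ be the orthogonal complement of the column space of $\mathbb X_0$, with projection $P_{\mathcal V}$. Let $\mathcal O$ be the group of orthogonal matrices $O$ with $O\mathbb X_0=\mathbb X_0$, and put
$$K(Z)=\{x\in\mathcal V:\|Z^\top(v+x)\|_\infty\le1\}.$$
This polyhedron contains the origin exactly when $\iota(Z)\le1$.

For a nonempty polyhedron $K$, write $\Pi_K$ for Euclidean projection onto $K$. Let $N_K(z)$ be the codimension of the smallest face containing $\Pi_Kz$. For $K(Z)$, codimensions are taken in $\mathcal V$. The next lemma adapts the projection representation of Tibshirani and Taylor (2012).

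**Lemma 2.1.** *Put $z=P_{\mathcal V}\epsilon/(n\lambda)$. Almost surely on the event that the signs are retained, $K(Z)$ is nonempty and $U(Z)=N_{K(Z)}(z)$. If $Z$ is fixed and $\|Z^\top(v+x_0)\|_\infty<1$ for some $x_0\in\mathcal V$, then $\delta(Z)\to0$ as $\min_{j\in A_0}|\beta_{0,j}|\to\infty$ with everything else fixed.*

### 2.2 Comparing false selection rates

Appending columns $W$ replaces $K(Z)$ by $K(Z)\cap K(W)$. Our question is therefore one about intersections of polyhedra.

**Theorem 2.2.** *Let $K\subseteq\mathbb R^d$ be a polyhedron containing the origin, and let $z\sim\mathrm{Normal}(0,I_d)$.*

*(a) Let $C\subseteq\mathbb R^d$ be a polyhedron containing the origin, and let $O$ be an independent Haar orthogonal matrix. Then $N_{K\cap tOC}(z)$ is stochastically nonincreasing in $t>0$, and*
$$N_{K\cap OC}(z)\ \ge_{\rm st}\ N_K(z).$$

*(b) Let $C\subseteq\mathbb R^q$ be a polyhedron with the origin in its interior, and let $\Xi$ be an independent $d\times q$ standard Gaussian matrix. Let $x$ be the projection of $z$ onto $\{x\in K:\Xi^\top x\in C\}$, and let $N'$ be the codimension of the smallest face of $K$ containing $x$. Then*
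$$N'\ \le_{\rm st}\ N_K(z).$$

For cones, the kinematic formula says that $N_{K\cap OC}$ has the law of $\min(N_K+N_C,d)$ with independent summands, which implies (a). For general polyhedra we move the constraints continuously and determine the direction in which probability flows between consecutive codimensions.

To state the consequences, let $U_Z$ and $U_W$ count the selected columns of $Z$ and $W$ in the fit with $(Z,W)$. Define
$$\Delta=\delta(Z)+\delta(Z,W)+P\{\iota(Z,W)>1\}.$$

**Theorem 2.3.** *Let $f:\{0,1,\ldots\}\to[0,1]$ be nondecreasing.*

*(a) Suppose that $(Z,OW)$ has the law of $(Z,W)$ for every $O\in\mathcal O$, or that $(OZ,W)$ has the law of $(Z,W)$ for every $O\in\mathcal O$. Then*
$$Ef(U_Z+U_W)\ge Ef\{U(Z)\}-\Delta,\qquad \mathrm{FSR}(Z,W)\ge \mathrm{FSR}(Z)-\Delta .$$

*(b) Suppose that $W$ is independent of $Z$ and has independent centered Gaussian rows with any common covariance. Then (a) applies, and also*
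$$Ef(U_Z)\le Ef\{U(Z)\}+\Delta,\qquad \mathrm{FSR}(Z,W)\le \mathrm{FSR}(Z)+E\frac{U_W}{\max(U_W+s,1)}+\Delta .$$

Under the global null, $\Delta=0$. More generally, if $\iota(Z,W)<1$ almost surely, Lemma 2.1 shows that $\Delta$ vanishes as the signals grow. This holds at every $\lambda$, however many false selections are made there.

The added columns seldom violate the irrepresentable condition in a sparse problem. If $\kappa_0$ is the smallest eigenvalue of $\mathbb X_0^\top\mathbb X_0/n$, then $\|v\|^2\le s/(n\kappa_0)$. Hence $q$ Gaussian columns with unit-variance entries satisfy
$$P\{\iota(W)>1\}\le 2q\exp\{-n\kappa_0/(2s)\}.$$

### 2.3 Estimation with a permuted copy

When the screened set $\widehat A_{0,n}$ equals $A_0$, the pseudo-variables of HLS are
$$\mathbb X_{\rm pseudo}=(I-P_{\mathcal V})\mathbb X_{A_0^c}+\sqrt n\,V\Omega .$$
Here $V$ is a uniform orthonormal frame in $\mathcal V$, and $P_{\mathcal V}\mathbb X_{A_0^c}=\sqrt n\,V_0\Omega$ for a fixed frame $V_0$. Thus $\mathbb X_{\rm pseudo}$ has the law of $O\mathbb X_{A_0^c}$ for Haar $O\in\mathcal O$. In particular, $\mathrm{FSR}(\mathbb X_{\rm pseudo})=p_n(\lambda)$, as HLS show.

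Their modified estimator $\widehat p_n^{\,\rm perm}(\lambda)$ appends $G\mathbb X_{\widehat A_{0,n}}$, where $G$ is an independent uniform permutation matrix. It averages, over replicates, the proportion of selected columns that are pseudo-variables or permuted variables. A permutation has no rotational symmetry, but the pseudo-variables do, and Theorem 2.3(a) needs this symmetry in only one block.

**Corollary 2.4.** *For any fixed design with $\iota(\mathbb X_{A_0^c})\le1$ and any number of replicates,*
$$E\widehat p_n^{\,\rm perm}(\lambda)\ge p_n(\lambda)-P(\widehat A_{0,n}\ne A_0)-\delta(\mathbb X_{A_0^c})-\delta(\mathbb X_{\rm pseudo},G\mathbb X_0)-P\{\iota(G\mathbb X_0)>1\}.$$
*If the columns of $\mathbb X_0$ are centered and have length $\sqrt n$, the last probability is at most $s^2/\{(n-1)\kappa_0\}$.*

The assumption made by HLS concerns appending $G\mathbb X_0$ to the original design. Theorem 2.3(a) also proves that assumption, up to $\Delta$, when the rows of $\mathbb X$ are independent draws from a centered Gaussian law. Indeed, the conditional law of $\mathbb X_{A_0^c}$ given $\mathbb X_0$ is then invariant under $\mathcal O$.

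## 3 Illustrative examples

In both examples, $\lambda>0$ and $\varepsilon\in(0,1)$ are arbitrary and all columns have the same length. The signals are strong enough to make every term $\delta$ as small as desired.

### 3.1 A permuted copy that hides false selections

The first example shows that the threshold in Corollary 2.4 cannot be raised.

**Proposition 3.1.** *There are a fixed design of full column rank and parameters $\beta_0,\sigma$ such that $\iota(\mathbb X_{A_0^c})=1+\varepsilon$, $\iota(G\mathbb X_0)\le1$ for every $G$, and, with perfect screening,*
$$p_n(\lambda)>1-\varepsilon,\qquad E\widehat p_n^{\,\rm perm}(\lambda)<\varepsilon .$$
*The design can be chosen so that also $\mathrm{FSR}(\mathbb X_{A_0^c},G\mathbb X_0)<\varepsilon$.*

In this example, shrinkage bias brings many nearly interchangeable variables into the model together. A few selected noise variables break the tie among them, after which at most one remains. The estimator without the permuted copy is exactly unbiased here. The last assertion shows that the assumption of HLS is false in general.

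### 3.2 A single fixed variable

The second example shows that the irrepresentable condition is insufficient without rotation.

**Proposition 3.2.** *There are fixed $\mathbb X_0$ and $Z$, a single fixed column $W$, and parameters $\beta_0,\sigma$ such that $\iota(Z,W)=0$ and*
$$\mathrm{FSR}(Z)>1-\varepsilon,\qquad \mathrm{FSR}(Z,W)<\varepsilon .$$

Here the columns of $Z$ share a common factor, and the Lasso uses many of them to fit the noise in that direction. The column $W$ supplies the factor directly and replaces them all.

## 4 Conclusion

When the signs of the important variables are retained and the irrepresentable constant is at most one, randomly rotated noise variables cannot lower the FSR of the Lasso. For Gaussian noise variables, the increase is controlled by the number of them selected. Just beyond this threshold, the permuted copy can make the pseudo-variable estimator almost maximally optimistic.

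Our results concern Gaussian errors and a fixed tuning parameter. They give no information when weak signals make $\Delta$ large, and they do not show that the permuted copy offsets an oversized screened set. We also do not know whether Theorem 2.3(b) extends to all rotationally symmetric noise variables.

## 5 Proofs and technical details

Write $\phi$ for the standard Gaussian density. For a face $F$ of $K$, let $T_F$ be its direction space and $P_F$ the projection onto $T_F$. Its normal cone $\mathcal N_F$ spans $T_F^\perp$. The cells $F+\mathcal N_F$ cover $\mathbb R^d$ and have disjoint interiors. In the interior of such a cell, $D\Pi_K=P_F$ and $N_K=\operatorname{codim}F$. If $0\in K$, then
$$x^\top m\ge0\qquad(x\in F,\ m\in\mathcal N_F). \tag{2}$$

We use the following fact repeatedly.

**(G)** For almost every $z$, if $z-\Pi_Kz$ lies in the span of $k$ linearly independent normals of constraints tight at $\Pi_Kz$, then $k=N_K(z)$.

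Indeed, these normals lie in $T_F^\perp$, where $F$ is the smallest face containing $\Pi_Kz$. If they do not span it, then $z$ lies in one of finitely many proper affine subspaces.

The Sherman–Morrison formula and continuity give, for every square matrix $M$,
$$\operatorname{adj}(M+ab^\top)\,a=\operatorname{adj}(M)\,a,\qquad b^\top\operatorname{adj}(M+ab^\top)=b^\top\operatorname{adj}(M). \tag{3}$$

### 5.1 Proof of Lemma 2.1

If the signs are retained, the optimality conditions show that the residual is $n\lambda(v+x)$ with $x\in K(Z)$. Projecting onto $\mathcal V$ gives
$$z-x=(n\lambda)^{-1}\sum_j\widehat\beta_jP_{\mathcal V}Z_j .$$
The right side is a nonnegative combination of outward normals of constraints tight at $x$, so $x=\Pi_{K(Z)}z$. The normals that occur are independent, because the active columns are independent and include $\mathbb X_0$. Fact (G) gives the first claim.

For the second, put $v'=v+x_0$ and $c=1-\|Z^\top v'\|_\infty>0$. Let $h=(h_0,h_Z)$ be the coefficient error and $g=\mathbb X_0h_0+Zh_Z$. Then
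$$\|\widehat\beta\|_1-\|\beta_0\|_1\ge \operatorname{sgn}(\beta_{0,A_0})^\top h_0+\|h_Z\|_1\ge v'^\top g+c\|h_Z\|_1 .$$
Comparing the objective at the minimizer and at the truth yields
$$\tfrac12\|g\|^2-(\epsilon-n\lambda v')^\top g+cn\lambda\|h_Z\|_1\le0 .$$
This bounds $g$ and $h_Z$, and hence $h_0$, by a finite random variable that does not depend on the signal magnitudes. ∎

### 5.2 Moving the constraints

Fix a matrix $M$ with $d$ rows. For $c\ge0$, let $x(z,c)$ be the projection of $z$ onto $\{x:M^\top x\le c\}$, and let $N(z,c)$ be the corresponding codimension. For each set $J$ of independent columns, define
$$\theta_J=(M_J^\top M_J)^{-1}(M_J^\top z-c_J),\qquad x_J=z-M_J\theta_J,$$
$$\mathcal D_J=\{(z,c):\theta_J\ge0,\ M^\top x_J\le c\}.$$

By the optimality conditions and Carathéodory's theorem, these finitely many polyhedra cover $\{(z,c):c\ge0\}$, and $x=x_J$ on $\mathcal D_J$. Hence $x$ is jointly Lipschitz. Distinct sets $\mathcal D_J$ overlap only in null sets: if $i\in J'\setminus J$, then on $\mathcal D_J\cap\mathcal D_{J'}$ the coordinate $c_i$ is determined by $(z,c_J)$.

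**Lemma 5.1.** *Let $z$ be standard Gaussian, let $f$ be a function on the integers, and put $L(c)=Ef\{N(z,c)\}$. Then $L$ is continuous on $\{c\ge0\}$. Along any smooth path $c(\eta)\ge0$,*
$$L\{c(0)\}-L\{c(\eta_1)\}=\int_0^{\eta_1}E\big[\{f(N)-f(N-1)\}\,z^\top\dot x\big]\,d\eta, \tag{4}$$
*where $N=N\{z,c(\eta)\}$ and $\dot x=\partial_\eta x\{z,c(\eta)\}$.*

Stein's identities give the first two moments of $N$ by writing it as a divergence (Bellec and Zhang, 2021). To reach its whole distribution, we write $t^N$ as a Jacobian determinant.

*Proof.* For $0<t<1$, put $\Psi_\eta(z)=tz+(1-t)x\{z,c(\eta)\}$. For smooth maps, the rows of the cofactor matrix of the derivative have zero divergence (Piola's identity; Evans, 2010, Section 8.1). Consequently
$$\partial_\eta\det D\Psi=\operatorname{div}\{\operatorname{adj}(D\Psi)\dot\Psi\}.$$
Gaussian integration by parts gives
$$E\det D\Psi_{\eta_1}-E\det D\Psi_0=\int_0^{\eta_1}E\{z^\top\operatorname{adj}(D\Psi_\eta)\dot\Psi_\eta\}\,d\eta .$$
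This identity extends to our Lipschitz map by mollification, since the first derivatives stay bounded and converge almost everywhere.

At almost every $(z,\eta)$ with $(z,c(\eta))\in\mathcal D_J$, we have $N=|J|$ and
$$D\Psi=I-(1-t)P_J,\qquad \dot x=M_J(M_J^\top M_J)^{-1}\dot c_J, \tag{5}$$
where $P_J$ projects onto the span of $M_J$. It follows that
$$\det D\Psi=t^N,\qquad \operatorname{adj}(D\Psi)\dot\Psi=(t^{N-1}-t^N)\dot x .$$
This proves (4) for $f(k)=t^k$. Such functions span all functions on $\{0,\ldots,d\}$, and $\dot x=0$ when $N=0$, so (4) holds in general. Applying it to segments shows that $L$ is Lipschitz. ∎

### 5.3 Proof of Theorem 2.2(a)

The integrand in (4) can have either sign. The next lemma gives its sign after averaging over rotations.

**Lemma 5.2.** *Let $x\ne0$, and let $A$ and $B$ be matrices with $d$ rows. Put $a=A^\top x$ and $b=B^\top x$, and suppose that $a^\top\alpha\ge0$ and $b^\top\gamma\ge0$. Let $Q$ be Haar distributed on the orthogonal matrices fixing $x$, and put $M=(A,QB)$. Then*
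$$E\left[\phi(x+A\alpha+QB\gamma)\binom0b^{\!\top}\operatorname{adj}(M^\top M)\binom ab\right]\ge0 .$$

*Proof.* Let $A_\perp$ and $B_\perp$ be the projections of $A$ and $B$ onto $x^\perp$. Let $\Gamma$ be the Gram matrix of $(A_\perp,QB_\perp)$. Then
$$M^\top M=\Gamma+\|x\|^{-2}\binom ab\binom ab^{\!\top}.$$
By (3), the bilinear form in the statement equals
$$b^\top(\operatorname{adj}\Gamma)_{22}\,b+b^\top(\operatorname{adj}\Gamma)_{21}\,a .$$
The first term is nonnegative. The second is absent if either block is empty. It vanishes if $A_\perp$ or $B_\perp$ has dependent columns, since $\operatorname{adj}\Gamma$ is then a multiple of $ww^\top$ for a null vector $w$ supported in one block.

In the remaining case, replace $(A,\alpha)$ by $(AR_1,R_1^{-1}\alpha)$ and $(B,\gamma)$ by $(BR_2,R_2^{-1}\gamma)$, so that $A_\perp$ and $B_\perp$ have orthonormal columns. This preserves the hypotheses and multiplies the form by $(\det R_1\det R_2)^2$. With $T=(QB_\perp)^\top A_\perp$, block inversion gives
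$$(\operatorname{adj}\Gamma)_{21}=-\operatorname{adj}(I-TT^\top)\,T .$$
The Gaussian weight is a positive constant times $\exp(-\gamma^\top T\alpha)$. It therefore suffices to prove $b^\top Ha\le0$, where
$$H=E\{e^{-\gamma^\top T\alpha}\operatorname{adj}(I-TT^\top)\,T\}.$$

The law of $T$ is invariant under left and right orthogonal multiplication. Using reflections that fix $\gamma$ or $\alpha$, we find that $H=h\gamma\alpha^\top$ for a scalar $h$. We may assume that $\alpha$ and $\gamma$ are nonzero.

The same invariance lets us represent $T$ as $\sum_i\ell_iu_iw_i^\top$. Here $\ell_i\in[0,1]$, and $(u_i)$ and $(w_i)$ are uniform orthonormal frames, independent of each other and of $(\ell_i)$. Put $\xi_i=(\gamma^\top u_i)(w_i^\top\alpha)$. Averaging the $i$th summand over the sign change $u_i\mapsto-u_i$ gives
$$\gamma^\top H\alpha=-\sum_iE\Big[\ell_i\xi_i\sinh(\ell_i\xi_i)\prod_{j\ne i}(1-\ell_j^2)e^{-\ell_j\xi_j}\Big]\le0 .$$
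Thus $h\le0$, and $b^\top Ha=h(b^\top\gamma)(a^\top\alpha)\le0$. ∎

*Proof of Theorem 2.2(a).* Write $K=\{x:A^\top x\le c_1\}$ and $C=\{x:B^\top x\le c_2\}$, where $c=(c_1,c_2)\ge0$. Fix a nondecreasing $f$. Apply Section 5.2 with $M=(A,OB)$, and let $\bar L$ be the average of $L$ over $O$. By bounded convergence, $\bar L$ is continuous.

We claim that
$$\bar L(c_1,c_2)\ge\bar L(c_1,e^{\eta_1}c_2)\qquad(\eta_1>0). \tag{6}$$
By continuity, it is enough to prove (6) after integration against any bounded nonnegative function of $c$ with compact support in the positive orthant. Apply (4) and (5) along $c(\eta)=(c_1,e^\eta c_2)$, and rescale $c_2$ at each $\eta$. The integrated difference is then a nonnegative mixture of terms
$$I_J=E_O\int_{\mathcal D_J}\chi(c)\,\phi(z)\,z^\top M_J(M_J^\top M_J)^{-1}\binom0b\,dz\,dc .$$
Here $J\ne\emptyset$, the function $\chi$ is of the same kind, and $c_J=(a,b)$ is split according to the two blocks of $M$.

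Substitute $z=x+M_J\theta$ and $c_J=M_J^\top x$, with $\theta=(\alpha,\gamma)\ge0$. The Jacobian is $\det(M_J^\top M_J)$. This is a Kac–Rice type substitution, related to the one Zhou (2014) uses for the Lasso. Integrating out $c_{J^c}$ leaves a bounded factor $\chi_J(M^\top x)\ge0$, which vanishes unless $(a,b)=M_J^\top x$ lies in a bounded part of the positive orthant. We obtain
$$I_J=E_O\iint_{\theta\ge0}\chi_J(M^\top x)\,\phi(z)\left\{\det(M_J^\top M_J)\,b^\top\gamma+\binom0b^{\!\top}\operatorname{adj}(M_J^\top M_J)\binom ab\right\}d\theta\,dx .$$
The expression in braces vanishes when $M_J$ has dependent columns, so no restriction on $O$ is needed.

These integrals converge absolutely. Let $\varsigma$ be the smallest singular value of $M_J$. On the support of the integrand, the expression in braces is at most a constant times $\|z\|\det(M_J^\top M_J)/\varsigma$ in absolute value, and $\|z\|^2\ge\|x\|^2+\|M_J\theta\|^2$. The absolute integral over $(x,\theta)$ is thus at most a constant times
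$$\det(M_J^\top M_J)^{1/2}/\varsigma\le\|M\|^{|J|-1},$$
which is bounded in $O$. This justifies the interchanges of integration.

Now fix $x\ne0$ and $\theta$. Replace $O$ by $QO$, where $Q$ is independent and as in Lemma 5.2. This preserves both the law of $O$ and the vector $M^\top x$. Conditional on $O$, the first term in braces is nonnegative, and Lemma 5.2 applies to the second. Hence $I_J\ge0$, which proves (6).

If $c_2>0$, then $\Pi_Kz$ lies in the interior of $tOC$ for all large $t$, and so $\bar L(c_1,tc_2)\to Ef\{N_K(z)\}$. By (6), $\bar L(c_1,c_2)\ge Ef\{N_K(z)\}$. Continuity extends this to $c_2\ge0$. ∎

### 5.4 Proof of Theorem 2.2(b)

**Step 1 (Penalization).** Put $r(b)=b-\Pi_Cb$. For $\eta\ge0$, define
$$x_\eta=\arg\min_{x\in K}\{\|z-x\|^2+\eta\|r(\Xi^\top x)\|^2\},\qquad y_\eta=z-\eta\,\Xi r(\Xi^\top x_\eta).$$
The optimality condition is $x_\eta=\Pi_Ky_\eta$. Thus $z\mapsto y_\eta$ is the inverse of the continuous piecewise affine map
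$$\Phi_\eta(y)=y+\eta\,\Xi r(\Xi^\top\Pi_Ky).$$
Its Jacobian determinant is positive, since $D\Phi_\eta-I$ is a product of two positive semidefinite matrices.

The map $z\mapsto x_\eta$ is a proximal map fixing the origin, so $\|x_\eta\|\le\|z\|$. It follows that
$$\|\Phi_\eta(y)\|\ge\|y\|/(1+\eta\|\Xi\|^2).$$
For $\eta$ in a bounded interval, the absolute integrals over $y$ in Step 2 are therefore bounded by polynomials in $\|\Xi\|$. This justifies our uses of Fubini's theorem.

**Step 2 (Flow across a boundary).** Fix $k\ge1$, and let $\mathcal R$ be the union of the cells $F+\mathcal N_F$ with $\operatorname{codim}F\ge k$. Then
$$P(y_\eta\in\mathcal R\mid\Xi)=\int_{\mathcal R}\phi(\Phi_\eta)\det D\Phi_\eta\,dy .$$
On each affine piece, the $\eta$-derivative of the integrand is the divergence of $\phi(\Phi_\eta)\operatorname{adj}(D\Phi_\eta)\dot\Phi_\eta$. Across an interface with normal $e$, the matrix $D\Phi_\eta$ jumps by a matrix of the form $ae^\top$. By (3), the normal component of this vector field is continuous, so internal interfaces contribute nothing.

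Up to lower-dimensional sets, $\partial\mathcal R$ consists of the sets $F+\partial\mathcal N_F$ with $\operatorname{codim}F=k$, where $\partial\mathcal N_F$ is the boundary within $T_F^\perp$. The divergence theorem gives
$$P(y_{\eta_1}\in\mathcal R)-P(z\in\mathcal R)=-\sum_{\operatorname{codim}F=k}\int_F\int_{\partial\mathcal N_F}\Lambda(x,m)\,dm\,dx, \tag{7}$$
$$\Lambda(x,m)=\int_0^{\eta_1}E\big[\phi\{\Phi_\eta(x+m)\}\,e^\top\operatorname{adj}(D\Phi_\eta)\,\Xi r(\Xi^\top x)\big]\,d\eta .$$
Here $e\in T_F^\perp$ is the inward unit normal to $\mathcal N_F$ at $m$, and $D\Phi_\eta$ is taken from within $F+\mathcal N_F$. Integration over a single point means evaluation. Note that $e^\top m=0$, $P_Fm=P_Fe=0$, and $\Lambda(0,m)=0$.

**Step 3 (Averaging the Gaussian matrix).** Fix $x\ne0$ and $m$, and put $\rho=\|x\|$ and $u=x^\top m\ge0$. Condition on $b=\Xi^\top x\sim\mathrm{Normal}(0,\rho^2I_q)$.

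Only $b\notin C$ contributes. Almost surely, such a point is interior to the cell of a face $F'$ of $C$ with codimension $j\ge1$. Write $b=b_0+\tau\nu$, where $b_0\in F'$, $\tau>0$, and $\nu$ is a unit vector in $\mathcal N_{F'}$. Complete $\nu$ to an orthonormal basis of $T_{F'}^\perp$, and let $(w,H)$ be the image of this basis under $\Xi$.

Given $b$, the vector $w=\Xi\nu$ and the $d\times(j-1)$ matrix $H$ are independent. With $\ell=\eta\tau$,
$$\Phi_\eta=x+m+\ell w,\qquad \Xi r(b)=\tau w,\qquad D\Phi_\eta=I+\eta(ww^\top+HH^\top)P_F .$$
By (3) and a Schur complement,
$$e^\top\operatorname{adj}(D\Phi_\eta)\,w=S(H,w):=\det\begin{pmatrix}I+\eta H^\top P_FH&\eta H^\top P_Fw\\ e^\top H&e^\top w\end{pmatrix}.$$
The function $S$ is linear in its second argument, and $S(H,m)=0$.

Put $t=\nu^\top b$ and $c=\ell/(1+\ell^2)$. Given $b$, the vector $w$ is $tx/\rho^2$ plus a standard Gaussian vector in $x^\perp$. Completing the square gives
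$$E\{\phi(\Phi_\eta)\,w\mid b\}=E\{\phi(\Phi_\eta)\mid b\}\,\{(t+cu)x/\rho^2-cm\}. \tag{8}$$

Likewise, $H=xh^\top+H_\perp$, where $h$ is determined by $b$ and the columns of $H_\perp$ are independent standard Gaussian vectors in $x^\perp$. In the determinant $S(H,x)$, subtract the last column times $h^\top$ from the other columns. Then $h$ enters only through a rank-one term, so $S(H,x)$ is affine in $h$.

Since $S(-H,x)=S(H,x)$, its mean over $H_\perp$ is also even in $h$. That mean therefore does not depend on $h$, and we may compute it with $H$ replaced by a standard Gaussian matrix $H_0$. The row $e^\top H_0$ is centered and independent of $P_FH_0$, so
$$E\{S(H,x)\mid b\}=(x^\top e)\,E\det(I_{j-1}+\eta H_0^\top P_FH_0). \tag{9}$$

Set $\xi=t+cu=\tau+\nu^\top b_0+cu$, which is positive by (2). Apart from a factor depending only on $(\rho,b_0,\nu,\ell)$, the density of $b$ times $E\{\phi(\Phi_\eta)\mid b\}$ is $e^{-R/2}$, where
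$$R=\frac{t^2}{\rho^2}+\Big(\rho+\frac{u+\ell t}{\rho}\Big)^2+\frac{\|m\|^2-u^2/\rho^2}{1+\ell^2}
=\rho^2+\frac{(1+\ell^2)\xi^2}{\rho^2}+2\ell\xi+\frac{\|m\|^2+2u}{1+\ell^2}.$$

Use $db=\tau^{j-1}d\tau\,d\nu\,db_0$ and $\tau\,d\eta=d\ell$. Equations (8) and (9) then give
$$\Lambda(x,m)=(x^\top e)\,\kappa(x,m).$$
Here $\kappa(x,m)$ is the integral over $(F',b_0,\nu,\ell)$, against a positive measure that does not depend on $m$, of
$$\exp\Big\{-\frac{\|m\|^2+2u}{2(1+\ell^2)}\Big\}\int_0^\infty g(\xi-\nu^\top b_0-cu)\,\xi\,\exp\Big\{-\frac{(1+\ell^2)\xi^2}{2\rho^2}-\ell\xi\Big\}\,d\xi,$$
with
$$g(\tau)=\mathbf 1(\tau\ge\ell/\eta_1)\,E\det(\tau I_{j-1}+\ell H_0^\top P_FH_0).$$
The function $g$ is nonnegative and nondecreasing. Hence $\kappa$ is nonnegative, and it is nonincreasing in each of $u$ and $\|m\|$.

**Step 4 (The direction of the flow).** Put $x_F=(I-P_F)x$, so that $x^\top e=x_F^\top e$. If $x_F=0$, the inner integral in (7) vanishes.

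Otherwise, consider the lines in $T_F^\perp$ with direction $x_F$ that meet the interior of $\mathcal N_F$. Since $x_F^\top m=u\ge0$ on the cone, each such line has an entry point $m_{\rm in}$. It may also have an exit point $m_{\rm out}$. Projecting the facets along $x_F$ gives
$$\int_{\partial\mathcal N_F}\kappa(x,m)\,x_F^\top e\,dm=\|x_F\|\int\{\kappa(x,m_{\rm in})-\kappa(x,m_{\rm out})\},$$
where the last integral is over these lines and a missing exit contributes zero.

Both $u$ and $\|m\|$ increase along each line inside the cone, so the integrand is nonnegative. By (7),
$$N_K(y_{\eta_1})\le_{\rm st}N_K(z)\qquad\text{for every }\eta_1>0. \tag{10}$$

**Step 5 (Removing the penalty).** As $\eta\to\infty$, $x_\eta$ converges to the projection $x$ in the theorem. Let $F$ and $F'$ be the smallest faces of $K$ and $C$ containing $x$ and $\Xi^\top x$.

Almost surely, $\Xi$ is injective on $T_{F'}^\perp$ and the sum $T_F^\perp+\Xi T_{F'}^\perp$ is direct. To see this, consider each of the finitely many pairs of faces. If $\operatorname{codim}F'\le\dim F$, the claim holds because a Gaussian matrix has full rank. If $\operatorname{codim}F'>\dim F$, then $\Xi^\top F$ almost surely misses the affine hull of $F'$, which does not contain the origin, so this pair does not occur.

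We can therefore write $z=x+m+\Xi\gamma$ uniquely, with $m\in\mathcal N_F$ and $\gamma\in\mathcal N_{F'}$. Counting dimensions shows that $m$ is in the relative interior of $\mathcal N_F$ for almost every $z$.

For large $\eta$, we have $y_\eta-x_\eta\in T_F^\perp$ and $z-y_\eta\in\Xi T_{F'}^\perp$. Since the sum is direct, $y_\eta\to x+m$, an interior point of $F+\mathcal N_F$. Thus $N_K(y_\eta)=N'$ eventually, almost surely, and (10) completes the proof. ∎

### 5.5 Proofs of Theorem 2.3 and Corollary 2.4

By scaling, Theorem 2.2 applies to $z=P_{\mathcal V}\epsilon/(n\lambda)$. For $O\in\mathcal O$, we have $K(OW)=OK(W)$ and $\iota(OW)=\iota(W)$.

For (a), insert an independent Haar rotation in the invariant block and condition on $(Z,W)$. Either block may be rotated, because $N_{OK\cap C}(z)=N_{K\cap O^\top C}(O^\top z)$ and $(O^\top,O^\top z)$ has the law of $(O,z)$. With $\mathcal E=\{\iota(Z,W)\le1\}$, Theorem 2.2(a) gives
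$$E[f\{N_{K(Z,W)}(z)\}\mathbf 1_{\mathcal E}]\ge E[f\{N_{K(Z)}(z)\}\mathbf 1_{\mathcal E}].$$
Lemma 2.1 converts this into the first inequality at a total cost of $\Delta$. When the signs are retained, the false selection proportion is $f_s(U)$, where $f_s(k)=k/\max(k+s,1)$. The same argument with $f_s$ gives the second inequality.

For (b), write $W=\widetilde\Xi\Gamma$ with $\widetilde\Xi$ standard Gaussian. Condition on $Z$ and $W^\top v$. The matrix $\Xi=P_{\mathcal V}\widetilde\Xi$ remains standard Gaussian in $\mathcal V$, and
$$K(W)=\{x:\Xi^\top x\in C\},\qquad C=\{b:\|W^\top v+\Gamma^\top b\|_\infty\le1\}.$$
Since $P\{\iota(W)=1\}=0$, the origin is almost surely interior to $C$ on $\mathcal E$.

When the signs are retained, the selected columns of $Z$ give independent normals of constraints tight at the projection, so $U_Z\le N'$. Theorem 2.2(b) and Lemma 2.1 give the first inequality in (b). The second follows in the same way from $f_s(U_Z+U_W)\le f_s(U_Z)+f_s(U_W)$.

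For the corollary, apply (a) with $Z=\mathbb X_{\rm pseudo}$ and $W=G\mathbb X_0$. Rotation does not change $\mathrm{FSR}(Z)$, $\delta(Z)$ or $\iota(Z)$. Couple the estimator with its version that uses $A_0$, so that they agree whenever screening is correct.

Under the stated normalization, each coordinate of $(G\mathbb X_0)^\top v$ has mean zero and variance
$$n\|v\|^2/(n-1)\le s/\{(n-1)\kappa_0\}.$$
Chebyshev's inequality and a union bound finish the proof. ∎

### 5.6 Proofs of Propositions 3.1 and 3.2

In both constructions, $\mathbb X_0=(e_1,\ldots,e_s)$ consists of coordinate vectors and the signals are positive, so $v=e_1+\cdots+e_s$. Let $u,g_1,\ldots,g_k$ be orthonormal in $\mathcal V$. Adding a multiple of $e_1-e_2$ to an unimportant column changes neither its constraint nor $\iota$. We use this to give every column length one.

*Proof of Proposition 3.1.* For $D\ge2$, $s\ge8$ and $0<\eta\le1$, start from
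$$Z_j=(1+\varepsilon)v/s-\varepsilon(u+\eta g_j)/D .$$
These columns have length at most one, the design has full column rank, and $\iota(Z)=1+\varepsilon$. Also $\iota(G\mathbb X_0)\le1$ for every $G$. We have
$$K(Z)=\{x:D\le(u+\eta g_j)^\top x\le D(1+2/\varepsilon)\text{ for all }j\}.$$
The projection of the origin is $D(k+\eta^2)^{-1}\sum_j(u+\eta g_j)$. All $k$ lower constraints have positive multipliers there, so $N_{K(Z)}(z)=k$ for all small $z$.

Let $\xi_1,\xi_2,\ldots$ be independent standard normals, and choose $L>0$ with $P(|\xi_1|\ge L/2)<\varepsilon/4$. Choose $s$ so large that, with probability greater than $1-\varepsilon/4$,
$$\max_{i\le s}|\xi_i|>L,\qquad 1+\#\{i\le s:|\xi_i|\ge L/2\}\le\varepsilon s/2 .$$
Then choose $k$ with $k/(k+s)>1-\varepsilon$, and set $D=\sqrt{n-s}/L$.

For the pseudo-variables, $(u,g_1,\ldots,g_k)$ is replaced by a uniform frame in $\mathcal V$, which we denote by the same letters. Let $I$ be the set of coordinates occupied by $G\mathbb X_0$. As $n\to\infty$, $(LDu_i)_{i\in I}$ converges in law to $(\xi_i)_{i\le s}$. We may therefore fix $n$ so that, with probability greater than $1-\varepsilon/4$, the set $I$ is disjoint from $\{1,\ldots,s\}$ and
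$$\|u_I\|^2\le\tfrac12,\qquad \max_{i\in I}D|u_i|>1,\qquad 1+\#\{i\in I:D|u_i|\ge\tfrac12\}\le\varepsilon s/2 .$$
Work on this event. The permuted columns impose the box constraints $|x_i|\le1$ for $i\in I$.

At $\eta=0$, the augmented polyhedron has the strictly feasible point $2Du_{I^c}/\|u_{I^c}\|^2$. Its point $x^*$ of smallest norm is obtained by clipping the coordinates of $\theta u$ in $I$ to $[-1,1]$, where $\theta$ solves $u^\top x^*=D$. Since $\theta/2\le u^\top x^*\le\theta$, we have $\theta\in[D,2D]$.

At least one coordinate is clipped, so $x^*$ is not a multiple of $u$. Conditioning on $u$ and $I$ shows that the numbers $g_j^\top x^*$ are almost surely distinct.

By strict feasibility, the projection $x$ of $z$ onto the augmented polyhedron tends to $x^*$ as $(\eta,z)\to(0,0)$. For small $\eta>0$ and small $z$, it follows that:

- no upper constraint is tight;
- at most one lower constraint is tight, since two would force $g_i^\top x=g_j^\top x$;
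- a box constraint can be tight only if $D|u_i|\ge1/2$.

The codimension is therefore at most $\varepsilon s/2$.

Choose $\eta$ small, then $\sigma$ small, and then the signals large, using Lemma 2.1. The original FSR exceeds $1-\varepsilon$. In the augmented fit, the false selection proportion is at most $\varepsilon/2$ with probability greater than $1-\varepsilon/2$. Thus $E\widehat p_n^{\,\rm perm}(\lambda)<\varepsilon$.

This expectation is the average of $\mathrm{FSR}(OZ,G\mathbb X_0)$ over $O\in\mathcal O$, so some fixed $O$ makes that quantity less than $\varepsilon$. Replacing $Z$ by $OZ$ preserves the other assertions. ∎

*Proof of Proposition 3.2.* Fix integers $s>2/\varepsilon$ and $m\ge2s/\varepsilon$. Put $\eta=\varepsilon/4$ and $t=\sqrt{2\log k}+\eta$. Start from
$$Z_j=\omega(u+g_j)/t,\qquad W=2\omega u/\eta,$$
with $\omega>0$ small enough that all lengths are at most one. Then $\iota(Z,W)=0$.

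Take $n=s+k+1$ and $\sigma=n\lambda/\omega$. After rescaling, $z=(z_0,\ldots,z_k)$ is standard Gaussian in the basis $(u,g_1,\ldots,g_k)$, and the two polyhedra are
$$K=\{x:|x_0+x_j|\le t,\ 1\le j\le k\},\qquad C=\{x:|x_0|\le\eta/2\}.$$

As $k\to\infty$, the $m+1$ largest of $z_1,\ldots,z_k$ equal $\sqrt{2\log k}+o_P(1)$. The $m+1$ smallest equal $-\sqrt{2\log k}+o_P(1)$. With probability tending to one, $\Pi_Cz$ is therefore interior to $K$, and so $N_{K\cap C}(z)\le1$.

For $x=\Pi_Kz$, the optimality conditions give
$$x_0=z_0-\sum_j\theta_j,\qquad \theta_j=\operatorname{sgn}(x_0+z_j)(|x_0+z_j|-t)_+ .$$
If $N_K(z)\le m$, at most $m$ of the $\theta_j$ are nonzero. One of the $m+1$ largest coordinates and one of the $m+1$ smallest then have $\theta_j=0$, which forces $|x_0|\le\eta+o_P(1)$. Hence $\max_j|\theta_j|=o_P(1)$ and $|z_0|\le\eta+o_P(1)$. It follows that
$$\limsup_{k\to\infty}P\{N_K(z)\le m\}\le P(|z_0|\le\eta)\le\varepsilon/4 .$$

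Choose $k$ large and then the signals large. Since $m/(m+s)>1-\varepsilon/2$ and $1/(s+1)<\varepsilon/2$, Lemma 2.1 gives both inequalities. ∎
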